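# A Short Proof of Regret Minimization with Slowly-Changing Adaptive Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Repeated Policy Regret (`RP-Regret`), introduced by Liu, Ozdaglar, Yu and Zhang (2026) for repeated games in which opponents react to past play. Their main theorem states that a primal-dual algorithm over occupancy measures has average `RP-Regret` at most $\epsilon$ after $\tilde O(\Delta_T/\epsilon^4)$ rounds, where $\Delta_T$ is the accumulated variation of the opponents and the comparator. We give a short, self-contained proof for the same algorithm under the same conditions. A contraction estimate shows that each unit of constraint violation costs at most a constant $\tau$. We then apply the basic inequality of gradient descent once, comparing the multiplier with $\tau$. This recovers the original bound with its explicit constants and improves the number of rounds to $O((1+\Delta_T)/\epsilon^2)$.

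## 1 Introduction

In a repeated game, an action affects both the current loss and what the other players do next. A defection against tit-for-tat, for example, gains in one round and is punished in the following one. External regret holds the opponents' actions fixed, so it sees only the gain.

Policy regret (Arora et al., 2012) accounts for such reactions in online learning. For repeated games, Liu et al. (2026) proposed `RP-Regret`, in which both the opponents and the comparator use history-dependent strategies that vary over time. The resulting objective is non-convex. Of their three algorithms, one needs a non-convex optimization oracle and one controls a local surrogate. The third minimizes `RP-Regret` itself without such an oracle, provided that the opponents change slowly. Its guarantee (their §4.2.4, with a formal version in their appendix) is the main theorem that we reprove. We know of no other proof of it. Appendix A discusses related work and the origin of our tools.

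**Our Contributions.** (i) We prove the theorem for the unchanged algorithm from four elementary lemmas, each proved here in a few lines. (ii) The proof gives regret $O(\sqrt{T(1+\Delta_T)})$ in place of $\tilde O(T^{3/4}\Delta_T^{1/4})$, and it implies the original formal bound under the original tuning. (iii) As an independent supplement, Appendix C shortens the proof of the guarantee for the local surrogate.

**Challenges & Our Techniques.** The algorithm proposes an occupancy measure before it sees the opponents' strategies, so the proposal need not describe the actual play. The original proof handles this by moving back and forth between measures and strategies. It uses a Lipschitz bound to freeze strategies over a window, a graph argument for mixing, the performance difference lemma, and lower bounds on occupancies. It then bounds the regret of the proposals and their constraint violation separately.

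Two observations replace these steps. First, the constraint violation is exactly the $\ell_1$ error made by treating the proposal as one step of actual play. Such errors decay geometrically, so we can compare the proposals directly with the law of play. Second, this comparison requires a bound only on the *sum* of the proposals' regret, $\tau$ times their violation, and $\tau$ times their movement. Gradient descent bounds that sum directly.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Proj}$ for Euclidean projection. Distributions are row vectors. A vector is *balanced* if its entries sum to zero.

**Repeated (Matrix) Games.** There are $N\ge2$ players with finite action sets $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. The learner is player 1, whose loss is $\mathcal L:\mathcal A\to[0,1]$.

**History and Strategy.** Fix a memory length $M\ge1$. The *state* $h\in\mathcal H_M=\mathcal A^M$ lists the last $M$ joint actions. A strategy of player $i$ assigns a distribution $\pi^{(i)}(\cdot\mid h)$ on $\mathcal A_i$ to each state. A *profile* is a product $\pi(a\mid h)=\prod_i\pi^{(i)}(a_i\mid h)$, and $\pi^{(-1)}$ is the product over the opponents. At timestep $t>M$, the joint action $a_t$ is drawn from $\pi_t$ at the current state. Our bounds hold for any convention on the first $M$ timesteps.

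**Condition 1 (Bounded Memory with Uniform Exploration).** For a fixed $\gamma\in(0,1]$, we have $\pi^{(i)}(a_i\mid h)\ge\gamma/|\mathcal A_i|$ for all $h\in\mathcal H_M$ and $a_i\in\mathcal A_i$.

This is the hypothesis of the original theorem. A profile is *admissible* if all of its strategies satisfy it.

**Expected Loss and `RP-Regret`.** Let $J_T(\pi_{1:T})=\mathbb E\sum_{t=1}^T\mathcal L(a_t)$. For a class $\mathcal C_T$ of comparator sequences $\hat\pi^{(1)}_{1:T}$, define

$$R_T=J_T(\pi_{1:T})-\inf_{\mathcal C_T}J_T\big(\hat\pi^{(1)}_{1:T},\pi^{(-1)}_{1:T}\big),$$

$$\Delta_T=\sum_{i=2}^N\sum_{t=2}^T\|\pi^{(i)}_t-\pi^{(i)}_{t-1}\|_\infty+\sup_{\mathcal C_T}\sum_{t=2}^T\|\hat\pi^{(1)}_t-\hat\pi^{(1)}_{t-1}\|_\infty .$$

Note that $R_T\le T$. We will use two constants:

$$n=|\mathcal A|^{M+1},\qquad \tau=1+M\gamma^{-NM}\ge2 .$$

## 3 Minimizing `RP-Regret` with Slowly-Changing Opponents

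### 3.1 Occupancy Measures

A vector $q\in\mathbb R^{\mathcal H_M\times\mathcal A}=\mathbb R^n$ is indexed by blocks of $M+1$ joint actions. Let $q^-$ and $q^+$ be its marginals on the first and the last $M$ of them. For $v\in\mathbb R^{\mathcal H_M}$, let $(v\otimes\pi)(h,a)=v(h)\pi(a\mid h)$. The state transition matrix $P_\pi$ is then given by

$$vP_\pi=(v\otimes\pi)^+ .$$

The linear maps $q\mapsto q^\pm$ and $v\mapsto v\otimes\pi$ preserve the sum of the entries and do not increase the $\ell_1$ norm. We regard $\mathcal L$ as a vector in $\mathbb R^n$ by setting $\mathcal L(h,a)=\mathcal L(a)$.

Let $\mathcal Q$ be the polytope of probability vectors $q\in\mathbb R^n$ such that, for all $h$, $i$ and $a_i$,

$$q^-=q^+,\qquad q^-(h)\ge\frac{\gamma^{NM}}{|\mathcal A|^M},\qquad \sum_{a_{-i}}q(h,(a_i,a_{-i}))\ge\frac{\gamma}{|\mathcal A_i|}\,q^-(h).\tag{1}$$

### 3.2 The Algorithm

The algorithm of Liu et al. (2026) has parameters $\eta,\delta>0$. In our notation it reads as follows.

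**Algorithm 1.** Start with any $q_1\in\mathcal Q$ and $\lambda_1=0$. For $t=1,\dots,T$:

1. Play $\pi^{(1)}_t(a_1\mid h)=\sum_{a_{-1}}q_t(h,(a_1,a_{-1}))/q_t^-(h)$.
2. Observe $\pi_t^{(-1)}$ and form the linear map
$$(D_tq)(h,a)=q(h,a)-\pi_t^{(-1)}(a_{-1}\mid h)\sum_{a'_{-1}}q(h,(a_1,a'_{-1})).$$
Set $g_t(q)=\langle\sigma_t,D_tq\rangle$, where $\sigma_t\in\{\pm1\}^n$ is the sign vector of $D_tq_t$. Zero entries may receive either sign.
3. Update
$$q_{t+1}=\mathrm{Proj}_{\mathcal Q}\big(q_t-\eta(\mathcal L+\lambda_t\nabla g_t)\big),\qquad \lambda_{t+1}=\max\big\{0,\ \lambda_t+\eta\,(g_t(q_t)-\delta\eta\lambda_t)\big\}.$$

By (1), the strategy $\pi^{(1)}_t$ is well defined and satisfies Condition 1.

### 3.3 Theoretical Guarantees

**Theorem 1 (Informal).** *Let the opponents and the comparators satisfy Condition 1. With suitable parameters, Algorithm 1 achieves $R_T/T\le\epsilon$ whenever $T\ge C(1+\Delta_T)/\epsilon^2$, where $C$ depends only on $N,M,|\mathcal A|$ and $\gamma$.*

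Appendix B contains the formal version and its proof. It also derives the explicit bound of Liu et al. (2026).

## 4 Conclusion

We reproved the `RP-Regret` guarantee for slowly-changing opponents by charging constraint violation at a fixed price. The argument also shows that the original algorithm has square-root regret. As in the original theorem, the constants are exponential in the memory length, and the tuning uses a bound on $\Delta_T$.

## A Detailed Related Work

**Repeated Games.** The regret notions, the polytope, the constraint $g_t$ and the algorithms in this paper are all due to Liu et al. (2026). Their mixing argument also covers a weaker exploration condition, which the theorem does not need. Under Condition 1, Doeblin's classical argument suffices (Lemma 1).

**Online Markov Decision Processes.** Comparing actual play with slowly moving stationary distributions goes back to Even-Dar et al. (2009). Dick et al. (2014) and Rivera Cardoso et al. (2019) work with occupancy measures, and Zhao et al. (2022) allow changing comparators. The transitions are fixed in these works. Abbasi-Yadkori et al. (2014) use mixing to bound the error of a nearly feasible occupancy measure by its constraint violation. Lemma 2 combines these ideas in one recursion with changing transitions. Lemma 3 is a standard perturbation bound.

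**Online Learning with Constraints.** Lemma 4 is the telescoping argument of Zinkevich (2003). The regularized primal-dual update comes from Mahdavi et al. (2012), and Cao and Liu (2018) treat time-varying constraints. Their analyses already allow any dual comparator and use the regularizer to cancel the $\lambda_t^2$ terms, as we do. The exponent $3/4$ appears when they isolate the violation, which is the step we omit. Choosing a dual comparator to turn a duality gap into a policy guarantee is also familiar from planning (Cheng et al., 2020; Neu and Okolo, 2022).

## B Proof of Theorem 1

### B.1 Important Lemmas

**Lemma 1 (Contraction).** *For admissible profiles $\pi_1,\pi_2,\dots$ and balanced $v\in\mathbb R^{\mathcal H_M}$,*

$$\sum_{k\ge0}\|vP_{\pi_1}\cdots P_{\pi_k}\|_1\le(\tau-1)\|v\|_1 .$$

*Proof.* Let $\alpha=\gamma^{NM}$. From any state, one reaches $h$ in $M$ steps by playing its entries in order. Hence every entry of a product of $M$ admissible transition matrices is at least $\alpha/|\mathcal A|^M$. Subtracting this constant from all entries does not change the image of a balanced vector, and it leaves a nonnegative matrix with row sums $1-\alpha$. So every $M$ steps multiply the norm by at most $1-\alpha$, and no single step increases it. The sum is therefore at most $(M/\alpha)\|v\|_1$. ∎

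**Lemma 2 (Tracking).** *For admissible $\pi_{1:T}$ and any $q_1,\dots,q_T\in\mathcal Q$, let $e_t=\|q_t-q_t^-\otimes\pi_t\|_1$. Then*

$$\Big|J_T(\pi_{1:T})-\sum_{t=1}^T\langle\mathcal L,q_t\rangle\Big|\le\tau\Big(3+\sum_{t=1}^Te_t+\sum_{t=1}^{T-1}\|q_{t+1}-q_t\|_1\Big).$$

*Proof.* The first $M$ timesteps contribute at most $M\le\tau$. For $t>M$, let $\mu_t$ be the law of the state and put $v_t=\mu_t-q_t^-$. The expected loss $\langle\mathcal L,\mu_t\otimes\pi_t\rangle$ is within $\|v_t\|_1+e_t$ of $\langle\mathcal L,q_t\rangle$. Since $q_{t+1}^-=q_{t+1}^+$,

$$v_{t+1}=v_tP_{\pi_t}+r_t,\qquad r_t=(q_t^-\otimes\pi_t-q_{t+1})^+ .$$

The vectors $v_{M+1}$ and $r_t$ are balanced, with $\|v_{M+1}\|_1\le2$ and $\|r_t\|_1\le e_t+\|q_{t+1}-q_t\|_1$. Unrolling the recursion and applying Lemma 1 to each of them gives

$$\sum_{t=M+1}^T\|v_t\|_1\le(\tau-1)\Big(2+\sum_{t=1}^{T-1}\big(e_t+\|q_{t+1}-q_t\|_1\big)\Big).$$

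Adding $\tau+\sum_te_t$ proves the claim. ∎

**Lemma 3 (Stationary Measures).** *For admissible $\pi$, let $d$ be a stationary distribution of $P_\pi$ and put $q^\pi=d\otimes\pi$. Then $q^\pi\in\mathcal Q$, and for admissible $\pi'$,*

$$\|q^\pi-q^{\pi'}\|_1\le\tau|\mathcal A|\sum_{i=1}^N\|\pi^{(i)}-\pi'^{(i)}\|_\infty .$$

*Proof.* The three constraints in (1) follow, in order, from $d=dP_\pi$, from $d=dP_\pi^M$ and the entrywise bound in the proof of Lemma 1, and from Condition 1.

Write $q^{\pi'}=d'\otimes\pi'$ and $w=d'\otimes\pi-d'\otimes\pi'$. Then $d-d'=(d-d')P_\pi+w^+$. Both $d-d'$ and $w^+$ are balanced. Iterating and using Lemma 1 gives $d-d'=\sum_{k\ge0}w^+P_\pi^k$, and so

$$\|q^\pi-q^{\pi'}\|_1\le\|d-d'\|_1+\|w\|_1\le\tau\|w\|_1 .$$

Changing one player's strategy at a time shows that $\|w\|_1\le\sum_i|\mathcal A_i|\,\|\pi^{(i)}-\pi'^{(i)}\|_\infty$. ∎

**Lemma 4 (Gradient Descent).** *Let $\mathcal Z$ be closed and convex, $z_{t+1}=\mathrm{Proj}_{\mathcal Z}(z_t-\eta F_t)$, and $u_1,\dots,u_T\in\mathcal Z$. Then*

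$$\sum_{t=1}^T\Big(\langle F_t,z_t-u_t\rangle-\frac\eta2\|F_t\|^2\Big)\le\frac1{2\eta}\Big(\|z_1-u_1\|^2+\sum_{t=2}^T\langle u_{t-1}-u_t,\,2z_t-u_{t-1}-u_t\rangle\Big).$$

*Proof.* Since $\|z_{t+1}-u_t\|\le\|z_t-\eta F_t-u_t\|$, the $t$-th term on the left is at most $(\|z_t-u_t\|^2-\|z_{t+1}-u_t\|^2)/(2\eta)$. Sum over $t$, and note that the $t$-th inner product on the right equals $\|z_t-u_t\|^2-\|z_t-u_{t-1}\|^2$. ∎

### B.2 Formal Version and Proof of Theorem 1

**Theorem 2 (Formal Version of Theorem 1).** *Let the opponents and the comparators satisfy Condition 1. For every $\eta>0$ and $\delta\ge8n+1$, Algorithm 1 satisfies*

$$R_T\le\tau^2\Big(\frac{2(1+|\mathcal A|\Delta_T)}{\eta}+\delta\eta T\Big).$$

*In particular, $\delta=8n+1$ and $\eta=\sqrt{2(1+|\mathcal A|\Delta_T)/(\delta T)}$ give $R_T\le\tau^2\sqrt{8\delta(1+|\mathcal A|\Delta_T)T}$.*

*Proof.* We may assume $\delta\eta\le1$, since otherwise the bound exceeds $T$. Fix a comparator, and let $\hat\pi_t=(\hat\pi^{(1)}_t,\pi^{(-1)}_t)$ and $\hat q_t=q^{\hat\pi_t}$. By Lemma 3,

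$$V:=\sum_{t=2}^T\|\hat q_t-\hat q_{t-1}\|_1\le\tau|\mathcal A|\Delta_T .$$

The definitions give $D_t\hat q_t=0$ and $D_tq_t=q_t-q_t^-\otimes\pi_t$. Hence $g_t(\hat q_t)=0$ and $g_t(q_t)=e_t$, with $e_t$ as in Lemma 2. Apply that lemma to the learner, and to the comparator, for which $\hat q_t=\hat q_t^-\otimes\hat\pi_t$:

$$J_T(\pi_{1:T})-J_T(\hat\pi_{1:T})\le6\tau+\tau V+\sum_{t=1}^T\Big[\langle\mathcal L,q_t-\hat q_t\rangle+\tau e_t+\tau\|q_{t+1}-q_t\|_1\Big].\tag{2}$$

Algorithm 1 is the iteration of Lemma 4 on $\mathcal Q\times[0,\infty)$, with

$$z_t=(q_t,\lambda_t),\qquad F_t=(\mathcal L+\lambda_t\nabla g_t,\ \delta\eta\lambda_t-e_t).$$

We compare it with $u_t=(\hat q_t,\tau)$. As $g_t$ is linear, $\langle\nabla g_t,q_t-\hat q_t\rangle=e_t$. Therefore

$$\begin{aligned}\langle\mathcal L,q_t-\hat q_t\rangle+\tau e_t&=\langle F_t,z_t-u_t\rangle+\delta\eta\lambda_t(\tau-\lambda_t)\\&\le\langle F_t,z_t-u_t\rangle+\frac{\delta\eta}2(\tau^2-\lambda_t^2).\end{aligned}\tag{3}$$

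Each entry of $\nabla g_t$ is a sign minus an average of signs. So the entries of $\mathcal L+\lambda_t\nabla g_t$ have absolute value at most $b_t=1+2\lambda_t$. Since projection is non-expansive, $\|q_{t+1}-q_t\|_1\le\sqrt n\,\|q_{t+1}-q_t\|\le\eta nb_t$. Also $\|F_t\|^2\le nb_t^2+\lambda_t^2+\tau^2$, because $0\le\delta\eta\lambda_t\le\lambda_t$ and $0\le e_t\le2\le\tau$. Using $(b_t+\tau)^2\le4(\lambda_t+\tau)^2\le8(\lambda_t^2+\tau^2)$ and $\delta\ge8n+1$, we obtain

$$\tau\|q_{t+1}-q_t\|_1+\frac\eta2\|F_t\|^2\le\frac\eta2\Big(n(b_t+\tau)^2+\lambda_t^2+\tau^2\Big)\le\frac{\delta\eta}2(\tau^2+\lambda_t^2).\tag{4}$$

When we add (3) and (4), the $\lambda_t^2$ terms cancel. Thus the bracket in (2) is at most

$$\langle F_t,z_t-u_t\rangle-\frac\eta2\|F_t\|^2+\delta\eta\tau^2 .$$

Now apply Lemma 4. We have $\|z_1-u_1\|^2\le2+\tau^2\le2\tau^2$. The inner products on its right side sum to at most $2V$, since $u_{t-1}-u_t=(\hat q_{t-1}-\hat q_t,0)$ and $\|2q_t-\hat q_{t-1}-\hat q_t\|_\infty\le2$. Hence

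$$J_T(\pi_{1:T})-J_T(\hat\pi_{1:T})\le6\tau+\tau V+\frac{\tau^2+V}\eta+\delta\eta\tau^2T\le\frac{2(\tau^2+\tau V)}\eta+\delta\eta\tau^2T,$$

where the last step uses $\eta\le1/\delta\le1/9$. Substitute $V\le\tau|\mathcal A|\Delta_T$ and take the supremum over comparators. ∎

### B.3 Recovering the Original Bound

The formal theorem of Liu et al. (2026) involves a free window length $K$ and requires $\Delta_T>0$ to be finite-valued. Put

$$c=\log_2^2|\mathcal H_M|+4\log_2|\mathcal H_M|+3,\qquad \delta_0=(\gamma^N/|\mathcal A|)^{Mc},\qquad C_Q=1+2Mc/\delta_0 .$$

The parameters used in their proof are

$$\eta=\sqrt{(C_Q|\mathcal H_M|+1)|\mathcal A|\Delta_T/T},\qquad \delta=8|\mathcal A|^2K^2n^{3/2}\gamma^{-NM}+8n+1.\tag{5}$$

In terms of these, the two quantities in their statement are

$$\mathcal U_1=\frac5{2\eta}+(\delta-4n+4)\eta T,\qquad \mathcal U_2=\sqrt{2(\delta\eta T+1/\eta)(T+\mathcal U_1)} .$$

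**Corollary 3 (The Formal Theorem of Liu et al.).** *Under the hypotheses of Theorem 2 and the tuning (5),*

$$R_T\le\mathcal U_1+\frac{(C_Q+2|\mathcal A|^2K^2)\,n}{\gamma^{N(M+1)}|\mathcal A_{-1}|}\,\mathcal U_2+2K+|\mathcal A|^2K^2\Delta_T+4(1-\delta_0)^{\lfloor K/(Mc)\rfloor}T .$$

*Proof.* By (5), $2|\mathcal A|\Delta_T/\eta\le2\eta T\le\delta\eta T$. Theorem 2 therefore gives $R_T\le2\tau^2(\delta\eta T+1/\eta)$. Taking the geometric mean of this bound and the bound $T$ yields $R_T\le\tau\,\mathcal U_2$. Since $\tau\le C_Q$ and $n\ge|\mathcal A_{-1}|$, this is at most the second term above. The other terms are nonnegative. ∎

## C Minimization of `Local RP-Regret`

This supplement is not needed for Theorem 1. It reproves the surrogate guarantee in §4.1 of Liu et al. (2026). We keep their reduction to gradient descent, and replace their finite-memory approximation by a coupling in the style of Bressaud et al. (1999).

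Strategies may now depend on histories of any length. A strategy has *exponential decay memory* (EDM) if

$$\pi^{(i)}(a_i\mid(\tilde h,h))\ge(1-\beta^{|h|+1})\,\pi^{(i)}(a_i\mid(\bar h,h))\quad\text{for all }h,\tilde h,\bar h,a_i,$$

where $|h|$ is the length of $h$. Assume $|\mathcal A|\ge2$ and $\beta\le1/(2(N+2))$, so that $\rho:=(N+1)\beta\le1/2$.

**Lemma 5 (Forgetting).** *If the same sequence of EDM profiles is run from two initial histories, the expected losses at step $k\ge1$ differ by at most $\rho^k$.*

*Proof.* Couple each player's two actions maximally at every step. Let $p_k$ be the probability that the joint actions differ at step $k$, and put $p_0=1$. Suppose the last disagreement before step $k$ was at step $j$, with $j=0$ if there was none. Then the histories share a suffix of length $k-j-1$, so step $k$ disagrees with conditional probability at most $N\beta^{k-j}$. By induction,

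$$p_k\le\sum_{j=0}^{k-1}p_jN\beta^{k-j}\le N\beta^k\sum_{j=0}^{k-1}(N+1)^j\le\rho^k .\qquad∎$$

Write $x_t=\pi^{(1)}_t$, and let $f_{s,t}(x)$ be the expected loss at timestep $t$ when $x_s$ alone is replaced by $x$. The local regret is

$$R_T^{\rm local}=\sup_{\hat x_{1:T}}\sum_{1\le s\le t\le T}\big(f_{s,t}(x_s)-f_{s,t}(\hat x_s)\big).$$

The supremum is over EDM comparators with $\sum_t\|\hat x_t-\hat x_{t-1}\|_\infty\le P_T$, where $1\le P_T\le T$.

Fix $m\ge0$. For $t>m$ and $t-m\le s\le t$, define $\ell_{s,t}$ like $f_{s,t}$, but restart play from the empty history at timestep $t-m$. This is a linear function of $x$ whose coefficients are nonnegative and sum to at most $|\mathcal A_1|$. Let $w_t=\nabla\sum_{s=t-m}^t\ell_{s,t}$, with $w_t=0$ for $t\le m$. Then $\|w_t\|\le G:=(m+1)|\mathcal A_1|$.

As in the original proof, the iterates are tables indexed by the $H\le2|\mathcal A|^m$ histories of length at most $m$. Let $\mathcal X$ be the polytope of such tables that satisfy EDM. Every EDM strategy restricts to an element of $\mathcal X$. Conversely, an element of $\mathcal X$ defines an EDM strategy by reading only the last $m$ joint actions. The update is $x_{t+1}=\mathrm{Proj}_{\mathcal X}(x_t-\eta w_t)$, from any $x_1\in\mathcal X$.

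**Theorem 4.** *Against EDM opponents, the choice $\eta=\sqrt{HP_T/T}/|\mathcal A_1|$ gives*

$$R_T^{\rm local}/T\le O\Big((m+1)^3|\mathcal A|^{m/2+1}\sqrt{P_T/T}+(m+1)\rho^{m+1}\Big).$$

This implies the original bound $\tilde O\big(|\mathcal A|^{m+1}\sqrt{P_T/T}+((2N+1)\beta)^{m+1}\big)$, in which $\tilde O$ hides polynomials in $m$.

*Proof.* Lemma 5, applied after timestep $s$, bounds the $(s,t)$ term by $\rho^{t-s}$; for $t=s$ this bound is trivial. So the terms with $t\le m$ or $t-s>m$ total at most $2m+2\rho^{m+1}T$.

In the remaining terms, replace $f_{s,t}$ by $\ell_{s,t}$. By Lemma 5, this costs at most $2(m+1)\rho^{m+1}T$. Next replace the arguments $x_s,\hat x_s$ by $x_t,\hat x_t$. Each increment of either sequence is counted at most $m^2$ times, and $\|x_{t+1}-x_t\|_\infty\le\eta G$. So this costs at most $m^2|\mathcal A_1|(\eta GT+P_T)$.

What remains is $\sum_t\langle w_t,x_t-\hat x_t\rangle$. Both the $\ell_1$ diameter and the squared Euclidean diameter of $\mathcal X$ are at most $2H$. Lemma 4 therefore gives

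$$R_T^{\rm local}\le2m+(2m+4)\rho^{m+1}T+m^2|\mathcal A_1|(\eta GT+P_T)+\frac{H(1+2P_T)}\eta+\frac{\eta G^2T}2 .$$

Substituting $\eta$ and using $1\le P_T\le\sqrt{P_TT}$ completes the proof. ∎
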